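# A Memory–Regret Lower Bound for Online Convex Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learner must remember in online concave utility reinforcement learning (CURL) with unknown dynamics. Existing algorithms store an estimate of the transition kernel, and their regret bounds grow faster with the number of states than those of linear RL. We prove that these two costs cannot both be removed. With $S$ states, $A$ actions, horizon $N$ and $L$-Lipschitz objectives, every learner that keeps $M$ bits between episodes has regret $\Omega(L\sqrt{N^3S^3AT/M})$, for $S\le M\lesssim NS^2A$ and polynomially large $T$. We then give a matching algorithm. For every fixed horizon and $M=\tilde\Omega(SA)$, the minimax regret is $\tilde\Theta\big(L\sqrt{SAT(1+S^2/M)}\big)$. Convex RL therefore reaches the rate of linear RL only with memory quadratic in $S$, whereas linear RL needs only linear memory.

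## 1. Introduction

In online CURL, a learner plays one policy per episode in an unknown Markov decision process (MDP). It pays a convex function of the induced state-action distributions, and this function may change arbitrarily between episodes. Moreno et al. (2025) obtain regret $\tilde O(LN^3S^{3/2}\sqrt{AT})$ by running mirror descent with bonuses in an empirical model. They attribute the gap with linear RL partly to the bonuses and partly to convexity.

Their result invites two improvements. One is to lower the dependence on $S$ to $\sqrt S$. The other is to discard the empirical model, whose $NS^2A$ entries dominate the cost of their closed-form update. For linear losses, both improvements are possible at once (Levy et al., 2026). We show that for convex losses they conflict, and we determine the trade-off.

**Contribution 1.** We prove that every $M$-bit learner has regret $\Omega(L\sqrt{N^3S^3AT/M})$ (Thm. 3.2). The hard objectives are oblivious, and a single policy has zero loss on all of them. The bound holds even if each objective is shown before its episode and past objectives can be reread for free. To our knowledge, this is the first regret lower bound that separates tabular CURL from linear RL.

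**Contribution 2.** We match this bound up to logarithms for every fixed horizon (Thm. 4.4 and Cor. 4.5). For general horizons, the same algorithm has regret $\tilde O(LN^{7/2}S\sqrt{AT})$ with $\tilde O(NSA)$ bits. When $N$ and $A$ are constant, the best regret with near-linear memory is thus $\tilde\Theta(S\sqrt T)$ for convex losses and $\tilde\Theta(\sqrt{ST})$ for linear ones.

*Table 1. Adversarial losses and unknown transitions, with $L=1$ and logarithms omitted.*

| | CURL | Memory | Regret |
|---|---|---|---|
| Moreno et al. (2025) | ✓ | $NS^2A$ | $N^3S^{3/2}\sqrt{AT}$ |
| Rosenberg & Mansour (2019) | ✓ | $NS^2A$ | $N^2S\sqrt{AT}$ |
| Levy et al. (2026) | ✗ | $NSA$ | $\mathrm{poly}(N)\sqrt{SAT}$ |
| **Lower bound** (Thm. 3.2) | ✓ | $M$ | $\sqrt{N^3S^3AT/M}$ |
| Thm. 4.4(a), fixed $N$ | ✓ | $M$ | $\sqrt{SAT}+\sqrt{S^3AT/M}$ |
| Thm. 4.4(b) | ✓ | $NSA$ | $N^{7/2}S\sqrt{AT}$ |

### 1.1 Related Work

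**Adversarial RL.** Rosenberg & Mansour (2019) treat convex criteria by optimizing over a confidence set of kernels. For linear losses, the $\sqrt S$ rate was reached with full information by Tiapkin et al. (2025). With bandit feedback it was reached by Kulkarni et al. (2026), Li & Tsuchiya (2026) and Levy et al. (2026), among others.

**Model-free learning.** Defining model-free algorithms by their memory goes back to Strehl et al. (2006) and Jin et al. (2018). Sun et al. (2019) separate model-based from model-free learning under a different definition, in exponentially large state spaces.

**Memory lower bounds.** Trade-offs are known for experts (Peng & Rubinstein, 2023) and convex feasibility (Blanchard, 2024), where the learner cannot retain past losses or constraints. Here the obstacle is the kernel. We use a Fisher information bound of Barnes et al. (2020) and the integration by parts behind the van Trees inequality (Gill & Levit, 1995). The new ingredient is Lem. 3.1.

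## 2. Problem Formulation

### 2.1 Setting

We use the full-information setting of Moreno et al. (2025), with $N\ge2$, $S\ge3$ and $A\ge2$. A Markov policy $\pi$ and a kernel $p$ induce state-action distributions $\mu_n^{\pi,p}$ and state distributions $\rho_n^{\pi,p}$ for $n\in[N]$. The law $\rho_1$ does not depend on $\pi$.

The objectives $F^t(\mu)=\sum_nf_n^t(\mu_n)$ are fixed in advance, and each $f_n^t$ is convex and $L$-Lipschitz for $\|\cdot\|_1$. After playing $\pi^t$, the learner sees its trajectory and $F^t$. With $\mu^t=\mu^{\pi^t,p}$, the regret is
$$R_T(\pi)=\sum_{t=1}^T\big(F^t(\mu^t)-F^t(\mu^{\pi,p})\big).$$

An **$M$-bit learner** has a state $s_t\in\{0,1\}^M$ and a free, read-only random string $\omega$. Its policy $\pi^t$ is a function of $(t,s_t,\omega)$. Its next state is a function of these, the trajectory and $F^t$. Computation is unrestricted. We write $R^*(M)$ for the infimum over such learners of the worst-case value of $\mathbb E R_T(\pi)$.

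The symbols $c$, $C$ and $\lesssim$ involve only absolute constants. We set $d=NSA$ and rescale to $L=1$ in all proofs.

### 2.2 Preliminary Results

The first lemma is the Gaussian case of a bound of Barnes et al. (2020).

**Lemma 2.1.** *Let $G$ be a standard Gaussian vector independent of $X$. Let $s$ be an $M$-bit randomized function of $aX+bG$, and put $\phi_s(x)=\mathbb P(s\mid X=x)$. Then $\mathbb E\|\nabla\log\phi_s(X)\|_2^2\le2Ma^2/b^2$.*

*Proof.* Differentiating the Gaussian density gives $\nabla\log\phi_s(X)=(a/b)\,\mathbb E[G\mid s,X]$. A law with mean $u$ has KL divergence at least $\|u\|_2^2/2$ from the standard Gaussian. Hence $\mathbb E\|\mathbb E[G\mid s,X]\|_2^2\le2I(G;s\mid X)\le2M$. ∎

Extend each $f_n^t$ to a convex 1-Lipschitz function on $\mathbb R^{SA}$. If $z^t$ is a subgradient of $F^t$ at an estimate $\hat\mu^t$, then $\|z^t\|_\infty\le1$ and
$$F^t(\mu^t)-F^t(\mu^{\pi,p})\le\langle z^t,\mu^t-\mu^{\pi,p}\rangle+2\sum_n\|\hat\mu_n^t-\mu_n^t\|_1.\tag{1}$$

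## 3. The Lower Bound

### 3.1 Limitations of stored averages

Suppose the learner must spread its mass over $K$ actions and know the resulting next-state distribution. One running average suffices for this. Now forbid one action. Its contribution cannot be subtracted from the average, because it was not stored separately and is now costly to sample. The average must be rebuilt.

With $M$ bits, the learner can keep about $M/S$ averages, so forbidding about $M/S$ random actions should spoil all of them. This can be repeated $P\approx KS/M$ times, and each rebuilding costs about $\sqrt{ST/P}$. We prove that no encoding of the past does better.

### 3.2 The hard instance

Let $D=\lfloor S/3\rfloor$ and $H=\lfloor N/2\rfloor$. There are $D$ *sources* and $2D$ *sinks* $(y,\pm)$, $y\in[D]$. The first state is a uniform source.

Fix an action $a_\circ$. An *arm* is a triple $k=(n,x,a)$ with $n\le H$, $x$ a source and $a\ne a_\circ$. There are $K=HD(A-1)$ arms. Arm $k$ leads to $(y,+)$ with probability $\varphi(\theta_{ky})/D$ and to $(y,-)$ with probability $(1-\varphi(\theta_{ky}))/D$. Here $\theta\in\mathbb R^{K\times D}$ is unknown, $\varphi=\frac14+\frac12\Phi$, and $\Phi$ is the standard normal distribution function. All other transitions leave the state unchanged.

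The probability $w_k$ of playing arm $k$ depends on the policy alone. For $n>H$,
$$\rho_n(y,+)=r_y/D,\qquad r_y=\sum_kw_k\varphi(\theta_{ky}).$$

Let
$$\lambda=10^{-7},\qquad l=\lceil2M/(\lambda D)\rceil,\qquad P=\lfloor K/(2l)\rfloor,\qquad\tau=\lfloor T/P\rfloor.$$
There are $P$ phases of $\tau$ episodes, and leftover episodes repeat the last objective. At the start of each phase, $l$ uniformly chosen open arms are closed for good. Put $\mathrm{cap}_k^t=1/K$ for open arms and $0$ for closed arms. The objectives are
$$f_n^t(\mu_n)=\begin{cases}\sum_{k\text{ at step }n}\big(\mu_n(k)-\mathrm{cap}_k^t\big)_+&n\le H,\\[2pt]\sum_{y}\big|\mu_n((y,+),a_\circ)-\tfrac1{8D}\big|&n>H.\end{cases}$$
They are convex, nonnegative and 1-Lipschitz, and they describe an imitation task with capacity limits.

Each source has mass $1/D$ and $K/D$ arms. Some policy therefore puts mass $1/K$ on every arm that never closes and no mass on the others. It has $r_y\ge1/8$, so it can play $a_\circ$ at $(y,+)$ with probability $1/(8r_y)$. This policy has zero loss in every episode, and the regret against it is the learner's total loss.

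### 3.3 Closing a few arms erases the memory

The next lemma says that, after a few random rows are removed, a short summary does not help to estimate any spread-out average of the remaining rows. The weights of the average may be chosen after seeing all the data.

**Lemma 3.1.** *Let $l<K'\le K$, $\kappa\ge K/l$, $\lambda\le1/2$ and $M\le\lambda lD/2$. Suppose that:*

- *$\Theta\in\mathbb R^{K'\times D}$ has i.i.d. $\mathcal N(0,\kappa)$ entries and columns $\Theta_y$, and $s$ is an $M$-bit randomized function of $\Theta$;*
- *$\mathcal C$ is a uniform set of $l$ rows, independent of $(\Theta,s)$;*
- *$Y$ is $\Theta$ plus fresh Gaussian noise, of variance $1$ outside $\mathcal C$ and $\kappa$ on $\mathcal C$.*

*Let $w\in[0,1/K]^{K'}$ and $\hat h\in\mathbb R^D$ be functions of $(s,\mathcal C,Y)$, with $w=0$ on $\mathcal C$. Then*
$$\frac1D\sum_y\mathbb E\Big[\|w\|_1\,\mathbf 1\big\{|w^\top\Theta_y-\hat h_y|\le\sqrt{\lambda/K}\big\}\Big]\le10\sqrt\lambda.$$

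The proof (App. A) shifts all open rows up and compensates on the closed rows. This shift moves every admissible average. It also has mean zero before $\mathcal C$ is drawn, so the summary is nearly insensitive to it. Applying the lemma in each phase gives our main result, proved in App. B.

**Theorem 3.2.** *Let $S\le M\le cNS^2A$ and $T\ge C(NSA)^7$. For every $M$-bit learner there are a kernel, a sequence of objectives and a policy $\pi$ with*
$$\mathbb E R_T(\pi)\ge c\,L\sqrt{\frac{N^3S^3A\,T}{M}}.$$
*This remains true if the learner may read $F^1,\dots,F^t$ for free throughout episode $t$.*

## 4. A Matching Algorithm

By Eq. (1), we need a learner for linear losses and an estimate of $\mu^t$. Without a model, the estimate is accurate only if $\mu^t$ moves little, so we also charge the learner for movement.

Assume $T\ge d$, and pad with zero objectives so that $T=2^J$. The parameters are an integer $g\in[S]$ and powers of two $m,B$ with $C_0J\le m\le B\le T$, where $C_0$ is a large constant. Set
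$$\gamma=\frac mB,\qquad\delta=\frac1{100B},\qquad\eta=\frac\delta{N^2},\qquad\Lambda=\frac1{2J\eta N}.$$
From now on, $k=(n,x,a)$ is any triple and $\mu^t(k)=\mu_n^t(x,a)$. Time is split into *periods* of $B$ episodes. Let $\tilde\mu^t(k)$ be $\gamma$ plus the frequency of $k$ in the previous period, or just $\gamma$ in the first period.

### 4.1 Policy update

Let $\ell^t$ be a loss vector with entries in $[0,1]$, and put $\beta^t(k)=(1-4\gamma/\tilde\mu^t(k))_+$. Along the trajectory $k_1,\dots,k_N$ of episode $t$, compute the damped returns
$$G_N^t=\ell^t(k_N),\qquad G_n^t=\ell^t(k_n)+\beta^t(k_{n+1})G_{n+1}^t.$$
Each triple has a register, initially zero. Set $q^t(k_n)=e^{-\delta}G_n^t$ for visited triples and $q^t(k)=e^{-\delta}q^{t-1}(k)$ for the others. Starting from the uniform policy, update
$$\pi_n^{t+1}(a|x)\propto\pi_n^t(a|x)\,e^{-\eta q^t(n,x,a)}.$$
Since $0\le q^t\le N$,
$$e^{-\eta N}\pi^t\le\pi^{t+1}\le e^{\eta N}\pi^t,\qquad e^{-\delta}\mu^t\le\mu^{t+1}\le e^{\delta}\mu^t.\tag{2}$$

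**Lemma 4.1.** *If each $\ell^t$ is determined before trajectory $t$ is drawn, then for every $\pi$,*
$$\mathbb E\sum_t\langle\ell^t,\mu^t-\mu^{\pi,p}\rangle\lesssim N^3BJ+N^2SA\,mT/B.$$

We claim no novelty for this component. Holding a return until the next visit is a form of geometric resampling (Neu & Bartók, 2013), close to the gradual delivery of losses in Li & Tsuchiya (2026). The damping resembles the contraction of Cassel & Rosenberg (2024).

### 4.2 Movement penalty

For $j\in[J]$, split time into blocks of length $2^j$. Let $\bar\pi^{t,j}$ be the average policy over the block preceding the one that contains $t$, or the uniform policy in the first block. Define
$$c^t=\Lambda\sum_{j=1}^J2^{-j}\log\frac{\pi^t}{\bar\pi^{t,j}},\qquad\mathcal K=\frac1\Lambda\sum_t\langle c^t,\mu^t\rangle.$$
Eq. (2) gives $\|c^t\|_\infty\le1$.

For a real sequence $(a_t)$, let $[a]=\sup\sum_i(a_{t_{i+1}}-a_{t_i})^2$, where the supremum is over increasing sequences of times. Put $\mathcal V_n=\sum_{k\text{ at step }n}\big[\sqrt{\mu^\cdot(k)}\big]$.

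**Lemma 4.2.** *For every $\pi$, we have $\sum_t\langle c^t,\mu^{\pi,p}\rangle\le\Lambda JN\log A$. For every $n$, we have $\mathcal V_n\le24J\mathcal K$.*

### 4.3 Tracking the state distribution

Let $\hat\rho_1^t$ be the empirical law of the past first states, and always set $\hat\mu_n^t(x,a)=\hat\rho_n^t(x)\pi_n^t(a|x)$. We compute $\hat\rho_{n+1}^t$ from past values of $\hat\mu_n$ by recursive variance reduction, an idea used in MDPs by Sidford et al. (2018) and in CURL by Zhang et al. (2021). Triples are grouped so that a large change in one of them restarts only a small part of the estimate.

**Levels.** In period 2, the *level* $\nu(k)$ is set to the largest power of two not exceeding $\tilde\mu^t(k)$. It is reset by the same rule whenever $\tilde\mu^t(k)\notin[\nu/32,32\nu]$. A triple is *heavy* if $\nu(k)\ge2^{11}\gamma$.

**Groups.** Split the triples of step $n$ into $\lceil SA/g\rceil$ fixed buckets of size at most $g$. In each period, partition the heavy triples into cells by bucket and level. A *group* is a cell together with a maximal run of periods $i_1,\dots,i_2$ in which its members and level are unchanged. The group *lives* in periods $i_1,\dots,i_2+1$ and *reports* in periods $i_1+1,\dots,i_2+1$. Thus the reporting groups are the cells of the previous period, and each triple belongs to at most two living groups.

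**Jobs.** A group of level $\nu$ uses the inputs $w^t(k)=\min\{\hat\mu^t(k),2^7\nu\}$ of its members. Number the episodes of its life from $0$, and put $I_{j,i}=[i2^j,(i+1)2^j)$. Define $j_0$ by $2^{j_0}=2^9m/\nu$, which is at most $B/4$, and put $m_j=2^{j-j_0}m$.

For $j\ge j_0$ and $i\ge1$, job $(j,i)$ runs during $I_{j,i}$. Its *anchor* $a_{j,i}$ is the average of $w^t$ over $I_{j,i-1}$. If $i\ge4$, its *parent* is job $(j+1,\lfloor i/2\rfloor-1)$, which is the latest finished job of length $2^{j+1}$. If $i\le3$, it is a *root*, and we set $a_{\rm par}=y_{\rm par}=0$. With $v=a_{j,i}-a_{\rm par}$, the job outputs
$$y_{j,i}=y_{\rm par}+\sum_k\frac{v(k)}{m_j}\sum_{\text{first }m_j\text{ visits to }k\text{ in }I_{j,i}}\mathbf e_{x_{n+1}}\ \in\mathbb R^S,$$
where $\mathbf e_{x_{n+1}}$ is the indicator vector of the observed next state.

During $I_{j_0,i+1}$, the group's report is $y_{j_0,i}$. The estimate $\hat\rho_{n+1}^t$ is the sum of all reports, clipped coordinatewise to $[0,1]$.

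**Lemma 4.3.** *Let $\mathcal E_n=\sum_t\|\hat\mu_n^t-\mu_n^t\|_1$ and $\Upsilon=1+CJ\min\{1,\sqrt{SJ/m}\}$. Then $\mathbb E\mathcal E_1\lesssim\sqrt{ST}$, and*
$$\mathbb E\mathcal E_{n+1}\le\Upsilon\,\mathbb E\mathcal E_n+C\Big(B+\frac{SAmT}B+J^2\sqrt{S(A+g)T(1+\mathbb E\mathcal V_n)}\Big).$$

### 4.4 Regret and memory

The full algorithm takes a subgradient $z^t$ of $F^t$ at $\hat\mu^t$ and runs the update of Sec. 4.1 with $\ell^t=(2+z^t+c^t)/4$. It is analyzed in App. C.

**Theorem 4.4.** *Let $T\ge NSA$. With suitable parameters, the algorithm achieves either of the following for every $\pi$.*

*(a) For any $g\in[S]$, it uses $O(NS^2A\,g^{-1}\log^3T)$ bits and $\mathbb ER_T(\pi)\le(C\log T)^{2N+7}L\sqrt{S(A+g)T}$.*

*(b) It uses $O(NSA\log^3T)$ bits and $\mathbb ER_T(\pi)=\tilde O(LN^{7/2}S\sqrt{AT})$.*

**Corollary 4.5.** *For fixed $N\ge2$, $T\ge C(NSA)^7$ and $M\ge CNSA\log^3T$,*
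$$R^*(M)=\tilde\Theta\Big(L\sqrt{SAT\,(1+S^2/M)}\Big).$$

*Proof.* For the upper bound, take $g=\lceil CNS^2A\log^3T/M\rceil$ in Thm. 4.4(a). For the lower bound, note that a two-step MDP with a uniform first state can encode $S$ independent $A$-armed bandits. Hence $R^*(M)\gtrsim L\sqrt{SAT}$, by the $\Omega(\sqrt{At})$ bound for $t$ rounds of one bandit (Auer et al., 2002). This settles the case $M>cNS^2A$, and Thm. 3.2 supplies the second term otherwise. ∎

We do not determine the dependence on a growing horizon, and we have not optimized the threshold on $T$.

## Impact Statement

These results are mathematical, and we see no direct societal risk in them.

## A. Proof of Lem. 3.1

**Step 1: smoothing.** Add the noise in two stages. Let $X$ be $\Theta$ plus i.i.d. $\mathcal N(0,\lambda)$ noise. Obtain $Y$ from $X$ by adding noise of variance $1-\lambda$ outside $\mathcal C$ and $\kappa-\lambda$ on $\mathcal C$. Then $\mathcal C$ is independent of $(X,s)$. Given $\mathcal C$, the joint density of $(X,s,Y)$ is
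$$p(X)\,\phi_s(X)\,p(Y\mid X,\mathcal C).\tag{3}$$
With $a=\kappa/(\kappa+\lambda)$, we can write $\Theta=aX+\sqrt{a\lambda}\,G$, where $G$ is standard Gaussian and independent of $X$. Lem. 2.1 gives $\mathbb E\|\nabla\log\phi_s(X)\|_2^2\le2M/\lambda$.

**Step 2: the shift.** Let $v=\mathbf 1-(K'/l)\mathbf 1_{\mathcal C}$. Its coordinates are exchangeable, sum to zero, and have second moment $(K'-l)/l$. Hence $\|v\|_2^2\le K\kappa$ and
$$\mathbb E\,vv^\top=\frac{K'-l}l\cdot\frac{K'}{K'-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{K'}\Big)\preceq\frac Kl\,I.$$

Let $U_y$ be the derivative of the logarithm of (3) when column $X_y$ moves along $v$. It has one term for each factor. These terms are orthogonal, because the second is centered given $(X,\mathcal C)$ and the third is centered given $(X,s,\mathcal C)$. Their second moments satisfy the following bounds.

- The first is $\|v\|_2^2/(\kappa+\lambda)\le K$.
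- The second, averaged over $y$, is at most $\frac Kl\cdot\frac{2M}{\lambda D}\le K$, since $v$ is independent of $(X,s)$.
- The third is at most $\frac{K}{1-\lambda}+\frac{l(K/l)^2}{\kappa-\lambda}\le4K$.

Thus $\frac1D\sum_y\mathbb EU_y^2\le6K$.

**Step 3: integration by parts.** Let $r=2\sqrt{\lambda/K}$, and let $\psi$ clip its argument to $[-r,r]$. Put
$$\Delta_y=w^\top X_y-(1-\lambda)\hat h_y-\lambda w^\top Y_y.$$
For fixed $(s,\mathcal C,Y)$, the derivative of $\Delta_y$ along $v$ is $w^\top v=\|w\|_1$. The density (3) is smooth in $X$ and has Gaussian decay, so
$$\mathbb E\big[\|w\|_1\mathbf 1\{|\Delta_y|\le r\}\big]=-\mathbb E[\psi(\Delta_y)U_y]\le r\sqrt{\mathbb EU_y^2}.$$
The average of the right side over $y$ is at most $2\sqrt{6\lambda}$.

**Step 4: back to $\Theta$.** Given $(\Theta,s,\mathcal C,Y)$, the entries of $X$ outside $\mathcal C$ are independent Gaussians with mean $(1-\lambda)\Theta+\lambda Y$ and variance at most $\lambda$. Since $\|w\|_2^2\le1/K$,
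$$\Delta_y=(1-\lambda)(w^\top\Theta_y-\hat h_y)+\xi_y,$$
where $\xi_y$ is conditionally a centered Gaussian of variance at most $\lambda/K$. If $|w^\top\Theta_y-\hat h_y|\le r/2$, then $|\Delta_y|\le r$ with conditional probability at least $1/2$. The quantity in the lemma is therefore at most $4\sqrt{6\lambda}\le10\sqrt\lambda$. ∎

## B. Proof of Thm. 3.2 (Main result)

**Step 1: parameters.** The range of $M$ gives $l\le K/2$ and $P\asymp KD/M$. Put
$$\kappa=\lceil K/l\rceil,\qquad b'=\Big\lceil\frac{4\tau}{KD\kappa}\Big\rceil,\qquad b=\kappa b',\qquad\varepsilon=\frac1{400}\sqrt{\frac\lambda{Kb}}.$$
Draw the entries of $\theta$ i.i.d. from $\mathcal N(0,1/b')$, independently of the closings.

Each of $K$, $D$, $\kappa$, $P$ and $N\sqrt D$ is at most $d$, so $\tau\ge Cd^6$. Consequently $c\sqrt{D/\tau}\le\varepsilon\le\sqrt{D/\tau}$, $b'\ge\tau/d^3$, and
$$N\varepsilon\le\tfrac1{32},\qquad N\varepsilon\tau/D\le b'/4,\qquad KDe^{-b'/6}\le\tfrac18.\tag{4}$$
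With probability at least $7/8$, we also have $\|\theta\|_\infty\lesssim\sqrt{d^3\log d/\tau}$, which implies
$$\|\theta\|_\infty\le\min\{1/N,\varepsilon^{1/3}\}.\tag{5}$$

**Step 2: Gaussian simulation.** Fix a phase. Let $s$ be the learner's state at its start, and let $\mathcal C$ be the set of arms closed at that moment. Attach to each entry $(k,y)$ a fresh i.i.d. $\mathcal N(\theta_{ky},1)$ sequence. When arm $k$ is played, draw $y$ uniformly and read the next number of entry $(k,y)$. Use its sign with probability $1/2$, and a fair sign otherwise. This generates the correct transitions.

Give each open entry a *budget* of $b$ numbers, and each entry in $\mathcal C$ a budget of $b'$. The numbers within a budget are determined by their mean and an independent vector of residuals. Draw residual vectors of both lengths for every entry in advance.

Condition on the following:

- the string $\omega$ and the earlier closings;
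- the rows of $\theta$ closed earlier, and their sequences;
- the residuals, and the phase's auxiliary randomness for first states, actions, indices $y$ and coins.

Let $\Theta$ be $\sqrt b$ times the remaining rows of $\theta$, and let $Y$ be $\sqrt b$ times the sample means. Then $(\Theta,s,\mathcal C,Y)$ satisfies the hypotheses of Lem. 3.1. Until a budget is exceeded, $\pi^t$ is a function of $(s,\mathcal C,Y)$, even if the learner reads $F^1,\dots,F^t$.

**Step 3: a small loss yields an estimate.** Fix an episode $t$ of the phase. Let $w$ be its arm probabilities, $\bar w=\min\{w,\mathrm{cap}^t\}$ and $V_t=\|w-\bar w\|_1$. Let $u_y$ be the average of $\pi_n^t(a_\circ|(y,+))$ over $n>H$. By convexity,
$$F^t(\mu^t)\ge V_t+\frac N{2D}\sum_y\big|r_yu_y-\tfrac18\big|.$$

Let $E_t$ be the event that $F^t(\mu^t)\le N\varepsilon$, (5) holds, and no budget was exceeded before $t$. On $E_t$ we have $V_t\le N\varepsilon$, and at least half of the indices $y$ satisfy $|r_yu_y-\frac18|\le4\varepsilon\le\frac1{16}$. For these indices $r_y,u_y\ge\frac1{16}$, so
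$$\Big|r_y-\frac1{8u_y}\Big|\le64\varepsilon,\qquad\|\bar w\|_1\ge r_y-V_t\ge\tfrac1{32}.$$

We have $\frac16\le\varphi'(0)\le1$ and $|\varphi(z)-\frac12-\varphi'(0)z|\le|z|^3$. By (5),
$$\big|r_y-\tfrac12\|w\|_1-\varphi'(0)\,\bar w^\top\theta_y\big|\le V_t\|\theta\|_\infty+\|\theta\|_\infty^3\le2\varepsilon.$$
Define
$$\hat h_y=\frac{\sqrt b}{\varphi'(0)}\Big(\frac1{8u_y}-\frac{\|w\|_1}2\Big),$$
with $\hat h_y=0$ if $u_y=0$. This depends on $\pi^t$ alone. On $E_t$, at least half of the indices satisfy
$$|\bar w^\top\Theta_y-\hat h_y|\le400\varepsilon\sqrt b=\sqrt{\lambda/K}.$$
Apply Lem. 3.1 to $(\bar w,\hat h)$, with both set to zero once a budget is exceeded. It gives $\mathbb P(E_t)\le640\sqrt\lambda\le\frac14$.

**Step 4: budgets.** Let $E$ be the event that the total loss of the phase is at most $N\varepsilon\tau/2$. Let $n_{ky}$ count the numbers read from entry $(k,y)$. Its compensator is $\sigma_k=\sum_tw_k^t/D$.

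On $E$, we have $\sigma_k\le(\tau\,\mathrm{cap}_k+N\varepsilon\tau)/D$, which is at most half the budget by (4). The process $2^{n_{ky}}e^{-\sigma_k}$ is a supermartingale. Hence the probability that $E$ occurs and some budget is exceeded is at most $KDe^{-b'/6}\le\frac18$.

**Conclusion.** If $E$ and (5) hold and no budget is exceeded, then $E_t$ holds in at least half of the episodes. By Step 3 and Markov's inequality, this has probability at most $\frac12$. Therefore $\mathbb P(E)\le\frac12+\frac18+\frac18=\frac34$, and each phase has expected loss at least $N\varepsilon\tau/8$. Summing over the phases gives
$$\mathbb ER_T\gtrsim NP\sqrt{D\tau}\gtrsim N\sqrt{DPT}\gtrsim\sqrt{N^3S^3AT/M}.$$
Some fixed $\theta$ and some fixed sequence of closings attain this average. ∎

## C. Analysis of the Algorithm

### C.1 Auxiliary results

Apply Freedman's inequality to visit counts, and Azuma's inequality to each sign vector in $\{\pm1\}^S$. By a union bound, the following hold with probability at least $1-T^{-10}$ for every triple $k$ and every interval $I$.

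- **(G1)** The number of visits to $k$ in $I$ differs from $\Sigma=\sum_{t\in I}\mu^t(k)$ by at most $\Sigma/3+CJ$.
- **(G2)** For every $i$ up to that number, the empirical law of the successors of the first $i$ visits is within $C\sqrt{SJ/i}$ of $p(\cdot|k)$ in $\ell_1$.

We use these properties freely. Their failure changes each expectation below by $O(1)$. Since $m\ge C_0J$, (G1) and (2) give, from period 2 on,
$$\tfrac12(\mu^t+\gamma)\le\tilde\mu^t\le2(\mu^t+\gamma).\tag{6}$$
If $\beta^t(k)>0$, then (6) implies $\tilde\mu^t(k)\le4\mu^t(k)$. Therefore
$$\beta^t\le(1-4\delta/\mu^t)_+\ \text{ for all }t,\qquad\mu^t(1-\beta^t)\le8\gamma\ \text{ for }t>B.\tag{7}$$

### C.2 Proof of Lem. 4.1

For the analysis, continue after episode $T$ with zero losses. At each $(n,x)$, the exponential weights inequality gives
$$\sum_{t\ge1}\big\langle\pi_n^t(\cdot|x)-\pi_n(\cdot|x),q^t(n,x,\cdot)\big\rangle\le\frac{\log A}\eta+\eta N^2\Big(T+\frac1\delta\Big).\tag{8}$$

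**Holding times.** Suppose $k$ is visited in episode $t$ and next in episode $t+h$, where $h\le\infty$. Let $\mathbb E_t$ condition on the first $t$ episodes, and put $W_u=\sum_{i=1}^he^{-u\delta i}$. The return of this visit enters $\sum_{t'}q^{t'}(k)$ with weight $W_1$. By (2), it enters $\sum_{t'}\pi^{t'}(k)q^{t'}(k)$ with weight at least $\pi^t(k)W_2$.

Since $\mathbb E_t[\mathbf 1\{h\ge i\}\mu^{t+i}(k)]=\mathbb P_t(h=i)$, Eq. (2) gives
$$\mu^t(k)\,\mathbb E_tW_1\le1,\qquad\mu^t(k)\,\mathbb E_tW_2\ge\mathbb E_te^{-3\delta h}.$$
Also $1-e^{-3\delta h}=(e^{3\delta}-1)W_3\le4\delta W_1$. Hence $\mu^t(k)\,\mathbb E_tW_2\ge(1-4\delta/\mu^t(k))_+$.

**Telescoping.** Define $V_{N+1}^t=0$ and, for $k=(n,x,a)$,
$$Q^t(k)=\ell^t(k)+\langle p(\cdot|k),V_{n+1}^t\rangle,\qquad V_n^t(x)=\sum_a\pi^t(k)\beta^t(k)Q^t(k).$$
Given the past, $\mathbf 1\{k\text{ visited}\}G_n^t$ has mean $\mu^t(k)Q^t(k)$. Taking expectations in (8) and using (7), we get
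$$\mathbb E\sum_t\Big[V_n^t(x)-\sum_a\pi_n(a|x)Q^t(n,x,a)\Big]\le\frac{\log A}\eta+\delta T+C.$$
Multiply by $\rho_n^{\pi,p}(x)$ and sum over $(n,x)$. The left side telescopes to $\mathbb E\sum_t[\langle\rho_1,V_1^t\rangle-\langle\ell^t,\mu^{\pi,p}\rangle]$.

Finally, $1-\prod_i\beta_i\le\sum_i(1-\beta_i)$ gives
$$\langle\ell^t,\mu^t\rangle-\langle\rho_1,V_1^t\rangle\le N\sum_k\mu^t(k)(1-\beta^t(k))\le8N^2SA\gamma$$
for $t>B$. The first period contributes at most $NB$. Adding these bounds proves the lemma. ∎

### C.3 Proof of Lem. 4.2

Fix $j$ and $k$. By Jensen's inequality, the average of $\log\pi^t(k)$ over a block is at most the logarithm of the block average. So $\sum_t2^{-j}\log(\pi^t(k)/\bar\pi^{t,j}(k))$ is bounded by a telescoping sum, which is at most $\log A$. This proves the first claim.

Let $\Gamma_{t,j}=\langle\mu^t,\log(\pi^t/\bar\pi^{t,j})\rangle$, so that $\mathcal K=\sum_{t,j}2^{-j}\Gamma_{t,j}$. This is the divergence $\Gamma$ of Moreno et al. (2025), and it equals the KL divergence between the two trajectory laws.

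Put $\zeta^{t,0}=\sqrt{\mu_n^t}$, $\zeta^{t,j}=\sqrt{\mu_n^{\bar\pi^{t,j},p}}$ and $\Gamma_{t,0}=0$. Data processing and the Hellinger–KL inequality give $\|\zeta^{t,0}-\zeta^{t,j}\|_2^2\le\Gamma_{t,j}$. Write
$$\zeta^{t,0}=\zeta^{t,J}+\sum_{j=0}^{J-1}(\zeta^{t,j}-\zeta^{t,j+1}).$$
The first term is constant in $t$, and the $j$-th difference is constant on blocks of length $2^j$. A sequence with block values $a_I$ has $[a]\le4\sum_Ia_I^2$. By Cauchy–Schwarz over $j$,
$$\mathcal V_n\le4J\sum_{j=0}^{J-1}2^{-j}\sum_t2(\Gamma_{t,j}+\Gamma_{t,j+1})\le24J\mathcal K.\qquad∎$$

### C.4 Proof of Lem. 4.3

The empirical law of $t$ samples has expected $\ell_1$ error at most $\sqrt{S/t}$, which gives the bound on $\mathcal E_1$. Now fix $n<N$. The first two periods contribute at most $2B$ to $\mathcal E_{n+1}$.

By (2) and (6), every member of a living group of level $\nu$ satisfies $2^{-7}\nu\le\mu^t(k)\le2^7\nu$. Hence neither clipping increases an error. By (G1), every finished job collects all $m_j$ samples of each member.

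Write $pv=\sum_kv(k)p(\cdot|k)$. Let $\bar w^t$ collect the anchors of the jobs reported at time $t$, with zeros for the other triples. Call these jobs and their ancestors the jobs *used* at $t$. Each job has at most two children, so job $(j,i)$ is used in at most $2^j$ episodes.

Split each job's vector as $v=v^\mu+v^e$, where $v^\mu$ is obtained by replacing $w^t$ with $\mu^t$ in the anchors. The anchors telescope along ancestors. Before clipping, therefore,
$$\hat\rho_{n+1}^t-\rho_{n+1}^t=\underbrace{p(\bar w^t-\mu_n^t)}_{(1)}+\underbrace{\sum_{\rm used}(\hat p-p)v^e}_{(2)}+\underbrace{\sum_{\rm used}(\hat p-p)v^\mu}_{(3)}.$$
Here $\hat p$ is the empirical kernel of a job's samples, which is never stored.

**Term (1) analysis.** The kernel contracts the $\ell_1$ norm. A triple outside the reporting groups has mass $O(\gamma)$.

For any other triple, fix a period. Its first two blocks of length $2^{j_0}$ contribute $O(2^{j_0}\nu)=O(m)$. Every later block uses the average input over a distinct earlier block of the same period. By (2), this delay costs $O(\delta2^{j_0}\nu)=O(\gamma)$ per episode. In total, term (1) contributes at most $\mathcal E_n+CSAmT/B$.

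**Term (2) analysis.** By (G2), $\|(\hat p-p)v^e\|_1\le\min\{2,C\sqrt{SJ/m}\}\|v^e\|_1$. Each anchor appears in its own job and in at most two children, and each triple is in at most two living groups. Hence $\sum_{\rm jobs}2^j\|v^e\|_1\lesssim J\mathcal E_n$. So term (2) contributes at most $(\Upsilon-1)\mathcal E_n$.

**Term (3) analysis.** Put $\Omega_t=\sum_{\rm used}\|v^\mu\|_2^2/m_j$. Then
$$\sum_t\Omega_t\le2^9\sum_{\rm jobs}\|v^\mu\|_2^2/\nu.$$

For a job that is not a root, both anchors are averages within the window $[(i-5)2^j,i2^j)$ of the group's life. Thus $v^\mu(k)^2/\nu$ is at most a constant times the squared oscillation of $\sqrt{\mu^t(k)}$ on this window. For fixed $j$ and $k$, each episode lies in at most ten windows, so the windows split into ten families of disjoint intervals. These jobs contribute $O(J\mathcal V_n)$.

A group $\mathcal G$ has $O(J)$ roots, and each contributes $O(|\mathcal G|\nu)$. The groups of period 2 satisfy $\sum|\mathcal G|\nu=O(1)$. Every later group is created by a reset, and each reset creates at most two groups, at the old and the new level.

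Between two consecutive settings of $\nu(k)$, the value $\tilde\mu(k)$ changes by a factor of at least 16. By (6), $\mu(k)+\gamma$ changes by a factor of at least 4. The squared increment of $\sqrt{\mu(k)+\gamma}$, and hence that of $\sqrt{\mu(k)}$, is then at least $\frac18\max\{\nu_{\rm old},\nu_{\rm new}\}$. It follows that $\sum_{\mathcal G}|\mathcal G|\nu\lesssim1+g\mathcal V_n$, and
$$\sum_t\Omega_t\lesssim J(1+g\mathcal V_n).\tag{9}$$

The set of used jobs depends on the samples, so we take a union bound. Name a job by its bucket, its level, the first episode of its group, and $(j,i)$. There are $T^{O(1)}$ names, and $O(J^2SA/g)$ jobs are used at any time.

Fix a set of names and a sign vector $\sigma\in\{\pm1\}^S$. Let $\alpha_u$ be the sum of the weights $v^\mu(k_n^u)/m_j$ over the named jobs that accept the sample of episode $u$. This weight is determined before $x_{n+1}^u$ is drawn. By Hoeffding's lemma, the sum
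$$Z=\sum_u\alpha_u\big\langle\sigma,\mathbf e_{x_{n+1}^u}-p(\cdot|k_n^u)\big\rangle$$
satisfies $\mathbb E\exp(\xi Z-\frac{\xi^2}2\sum_u\alpha_u^2)\le1$ for every $\xi>0$.

The logarithm of the number of choices is $\Xi\lesssim S+J^3SA/g$. The jobs used at $t$ have disjoint samples, so they satisfy $\sum_u\alpha_u^2\le\Omega_t$. For these jobs and the maximizing $\sigma$, Jensen's inequality gives $\mathbb EZ\le\Xi/\xi+\xi\,\mathbb E\Omega_t/2$. Sum over $t$, optimize $\xi$ and apply (9). Term (3) then contributes at most $CJ^2\sqrt{S(A+g)T(1+\mathbb E\mathcal V_n)}$. ∎

### C.5 Proof of Thm. 4.4

**Regret.** The loss $\ell^t$ depends only on the past and on the fixed function $F^t$. Eq. (1) and Lems. 4.1 and 4.2 therefore give
$$\mathbb ER_T(\pi)\le C\big(N^3BJ+N^2SAmT/B\big)-\Lambda\,\mathbb E\mathcal K+2\sum_n\mathbb E\mathcal E_n.$$
Unrolling Lem. 4.3 with $\mathcal V_n\le24J\mathcal K$ gives
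$$2\sum_n\mathbb E\mathcal E_n\le CN^2\Upsilon^N\Big(B+\frac{SAmT}B\Big)+CN^2\Upsilon^NJ^{5/2}\sqrt{S(A+g)T(1+\mathbb E\mathcal K)}.$$
Since $\Lambda=50NB/J$, the AM–GM inequality bounds the last term by $\Lambda(1+\mathbb E\mathcal K)+CN^3\Upsilon^{2N}J^6S(A+g)T/B$. The terms in $\mathbb E\mathcal K$ cancel, and we obtain
$$\mathbb ER_T(\pi)\lesssim\Upsilon^{2N}J^6N^2\Big(NB+\big(SAm+NS(A+g)\big)\frac TB\Big).$$

For (a), take $m\asymp J$ and $B\asymp\sqrt{S(A+g)T}$, and use $\Upsilon\lesssim J$. For (b), take $g=S$, $B\asymp S\sqrt{NAT}$, and $m\asymp N^2SJ^3$ large enough that $\Upsilon\le1+1/N$. If $B\notin[m,T]$, the claimed bound follows from the trivial bound $2NT$.

**Memory.** Each triple needs $O(J)$ numbers. Each step has $O(JSA/g)$ living groups. For each $j$, a group keeps only its running job, its latest finished job and the partial sum for its next anchor. Since $g\le S$, the total is $O(J^2NS^2A/g)$ numbers.

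Store them with additive precision $T^{-C}$, as follows.

- Keep each register as a rounded return and a visit time.
- Define the policy from the exact cumulative sums of the rounded register values, so that (2) and (8) remain valid.
- Keep the policy averages on a logarithmic scale, and clip $c^t$ to $[-1,1]$.

The proofs apply to the policies, losses and inputs that actually occur. Rounding changes each register, penalty and report by at most $T^{O(1)-C}$ from its defining formula. For large $C$, this adds $O(1)$ to each of the bounds above. Every stored number has magnitude $T^{O(1)}$ and therefore takes $O(J)$ bits. ∎
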